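# Centerpoints That Survive Random Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tukey test for latent faults measures depth after a random Gaussian projection. We ask how deep a point can be if it must be chosen before the projection is drawn. For projections to $\mathbb R^k$ with $k\to\infty$, every finite sample, in any dimension, has a point whose depth is at least $(1-o(1))/k$ with probability $1-o(1)$. This asymptotically matches Rado's bound for a point chosen afterwards. We also find a sharp threshold for one point to have prescribed small depths in all dimensions $k$ at once. For projections to the plane, the best guarantee on expected depth lies between $0.062$ and $0.272$.

## 1. Introduction

A cloud service can be monitored by comparing its machines with each other. At a given time, each of $M$ machines reports $C$ counters, which gives a sample of $M$ points in $\mathbb R^C$. The *depth* of a point is the smallest fraction of the sample in a closed half-space containing it. With many counters depth is uninformative: if the sample is affinely independent, no point has depth above $1/M$. The Tukey test of Gabel, Gilad-Bachrach, Bjørner and Schuster [9] therefore maps the sample to the plane by Gaussian matrices and averages the planar depths.

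This raises the question of whether the averaged depth always has a center, that is, a counter vector that scores well. By Rado's theorem [13], each projection to $\mathbb R^k$ has a point of depth at least $1/(k+1)$. However, that point depends on the projection. Applying the theorem before projecting guarantees only $1/(C+1)$.

The obvious candidates fail. If the machines lie at distinct points of a circle, each has depth $1/M$ in almost every planar projection. A small perturbation makes them affinely independent. Each is then a deepest point of $\mathbb R^C$, while its expected planar depth stays close to $1/M$. The mean of a sample can be made shallow by one distant machine.

### Contribution

We prove three guarantees for Gaussian projections. They hold for every finite sample and do not depend on $M$ or $C$.

- **Choosing the point in advance is asymptotically free.** For large $k$, some point has depth at least $(1-O(k^{-1/10}))/k$ with probability $1-o(1)$. More generally, for $2\le k\le r-80r^{9/10}$, the optimal worst-case probability that the depth is at most $1/r$ is $r^{-\Theta(r-k)}$ (Theorems 2 and 5).
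- **Different dimensions share a budget of exactly one.** Suppose one point is to have depth at least $\alpha_k$ in dimension $k$, for every $k$, where $\alpha_1\ge\alpha_2\ge\cdots$. This can be achieved with probability $1-\gamma$ if $\sum_k\alpha_k\le1-\gamma$ and $\alpha_1$ is small enough in terms of $\gamma$. It cannot be guaranteed if $\sum_k\alpha_k>1$ (Theorems 3 and 6).
- **The planar depth of [9] always has a center.** Some point has expected depth at least $0.062$, and a simple reweighting finds one when no three machines are collinear. No guarantee above $0.272$ is possible, so Rado's value $1/3$ is not attained (Theorems 1 and 4).

## 2. Related Work

Gabel et al. [9] bound the false detection rate of the Tukey test by comparing each score with the empirical mean. They do not study how large a score can be. For $k\ge2$ we know of no published guarantee on projected depth that holds for all samples and is independent of $M$ and $C$.

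Cuesta-Albertos and Nieto-Reyes [6] minimize depth over finitely many random directions, and Briend et al. [3] analyze this for isotropic log-concave distributions. Ramsay et al. [14] average over one random direction. In that case a random machine already has expected depth at least $1/4$. Our setting differs because the half-space is chosen from a whole random subspace, after that subspace is seen.

Adiprasito et al. [1] prove the closest dimension-free result. A sample in the unit ball has a point $x$ such that every half-space containing the ball of radius $1/\sqrt r$ about $x$ contains a fraction $1/r$ of the sample. This margin can exceed the entire spread of the sample in some directions, so their theorem does not bound depth itself. Our results need no margin. Magazinov and Pór [11] improve Rado's bound when the projection may be selected together with the point. Here the projection cannot be selected.

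Finally, two of our tools adapt known ideas. Reweighting a sample so that all points have equal influence appears in Forster [8] and in Hettmansperger and Randles [10], and it underlies recent algorithms for centerpoints in the ambient space [5, 15]. Lemma 3 combines Carathéodory's theorem with Maurey's sampling bound [12], by a walk in the style of Bansal's sub-isotropic rounding [2].

## 3. Framework and Methods

### 3.1. Notation

A *sample* is a list $X=(x_1,\dots,x_M)$ in $\mathbb R^C$, possibly with repetitions. Its indices are called *machines*. A *Gaussian matrix* has independent standard normal entries. Let $G_k$ be the first $k$ rows of an infinite Gaussian matrix with $C$ columns. The projected depth of $x\in\mathbb R^C$ is

$$D_k(x)=\frac1M\min_{a\in\mathbb R^k}\bigl|\{m: a\cdot G_k(x_m-x)\ge0\}\bigr| .$$

It is nonincreasing in $k$. For $k\ge C$ it almost surely equals the depth of $x$ in $\mathbb R^C$. The best universal guarantee is

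$$c_k=\inf_{M,C,X}\ \sup_{x\in\mathbb R^C}E\,D_k(x).$$

### 3.2. Framework Assumptions

The sample is arbitrary and fixed. The point $x$ may depend on the sample but not on the matrix. We use Brouwer's theorem and three standard facts.

- **(F1)** A $k\times q$ Gaussian matrix with $q\ge k\ge2$ satisfies $\Pr[\sigma_{\min}\le t]\le\bigl(e\sqrt q\,t/(q-k+1)\bigr)^{q-k+1}$ for $t>0$ [4, proof of Lemma 4.1].
- **(F2)** The operator norm of a $k\times q$ Gaussian matrix exceeds $\sqrt k+\sqrt q+t$ with probability at most $e^{-t^2/2}$, for $t\ge0$ [7].
- **(F3)** The mean of an integrable finite-dimensional random vector is a convex combination of finitely many of its values. These values may be taken from any event of probability one.

### 3.3. Projections to the Plane

For a triple $\tau$ of machines, let $A_\tau$ be the area of their triangle in $\mathbb R^C$. Given weights $\lambda_m>0$, put

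$$\lambda_\tau=\prod_{m\in\tau}\lambda_m,\qquad Z=\sum_\tau\lambda_\tau A_\tau,\qquad h_m=\frac1Z\sum_{\tau\ni m}\lambda_\tau A_\tau .$$

The shares $h_m$ sum to $3$. Alg. 1 lowers weights until no share is much above average.

> **Algorithm 1:** The planar center. Receives $M\ge3$ points, no three collinear.
>
> $\lambda_m\leftarrow1$ for all $m$;
>
> **while** some machine $m$ has $h_m>3.006/M$ **do** $\lambda_m\leftarrow0.999\,\lambda_m$;
>
> **return** $x=\sum_m\lambda_mx_m/\sum_m\lambda_m$.

The analysis rests on a property of weighted means in the plane.

**Lemma 1.** *Let $y$ be the mean of $y_1,\dots,y_M\in\mathbb R^2$ with positive weights $\lambda_m$. Let $a\in\mathbb R^2$ and $H=\{m:a\cdot(y_m-y)\ge0\}$. Give each triple $\tau$ the weight $\lambda_\tau$ times its planar area. Then the triples meeting $H$ carry at least half of the total weight.*

*Proof.* Put $t_m=a\cdot(y_m-y)$. We may assume that the complement $N$ of $H$ is nonempty. Then $S=\sum_H\lambda_mt_m=\sum_N\lambda_m|t_m|>0$.

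Write $[ijl]$ for the area of a triangle. Any $4\times4$ matrix with rows $(t_m,1,y_m)$ is singular. Expanding along its first column gives

$$[ijl]\,t_m\le[mjl]\,|t_i|+[iml]\,|t_j|+[ijm]\,|t_l| .$$

Multiply by $\lambda_i\lambda_j\lambda_l\lambda_m$ and sum over $(i,j,l)\in N^3$ and $m\in H$. The result is $6W_0S\le6W_1S$, where $W_q$ is the weight of the triples with exactly $q$ members in $H$. Hence $W_0\le W_1$. ∎

**Theorem 1.** *Every sample has a point $x\in\operatorname{conv}X$ with $E\,D_2(x)\ge0.062$. If $M\ge3$ and no three machines are collinear, Alg. 1 returns such a point after $O(M\ln(A_{\max}/A_{\min}))$ iterations, where $A_{\max}$ and $A_{\min}$ are the largest and smallest triangle areas.*

*Proof.* First assume that Alg. 1 applies. With $\epsilon=0.001$, an iteration changes $\ln Z-\frac3M\sum_m\ln\lambda_m$ by

$$\ln(1-\epsilon h_m)-\tfrac3M\ln(1-\epsilon)\le-\tfrac3M\epsilon(1+2\epsilon)+\tfrac3M(\epsilon+\epsilon^2)=-\tfrac{3\epsilon^2}M .$$

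This quantity starts at most at $\ln\bigl(\binom M3A_{\max}\bigr)$. By the AM–GM inequality it is never below $\ln\bigl(\binom M3A_{\min}\bigr)$. This bounds the number of iterations.

Using the final weights, draw a triple $\tau$ with probability $\lambda_\tau A_\tau/Z$, independently of $G_2$. Let $\xi$ be its projected area divided by $A_\tau$. Given $\tau$, this is the absolute determinant of a $2\times2$ Gaussian matrix. That determinant has characteristic function $1/(1+t^2)$, so $\xi$ is exponential with mean $1$.

Let $H=H(G_2)$ be a set of machines attaining the minimum in $D_2(x)$, and let $\mathcal E$ be the event that $\tau$ meets $H$. Lemma 1 gives $E[\xi1_{\mathcal E}\mid G_2]\ge\frac12E[\xi\mid G_2]$. Therefore

$$\tfrac12\le E[\xi1_{\mathcal E}]\le1.68\Pr[\mathcal E]+E(\xi-1.68)_+=1.68\Pr[\mathcal E]+e^{-1.68},$$

and so $\Pr[\mathcal E]\ge0.1866$. On the other hand, $\Pr[\mathcal E]\le E\sum_{m\in H}h_m\le3.006\,E\,D_2(x)$. This gives the bound.

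If $M\le2$ take any machine, and if $C=1$ take a median. Any other sample is a limit of samples with no three machines collinear, and a subsequence of their centers converges. Strict inequalities survive small perturbations, so for each matrix the depth is upper semicontinuous in $(x,X)$. The reverse Fatou lemma completes the proof. ∎

In the normalization of [9], an added machine that reports this center at every time has expected Tukey score at least $0.124$, whatever the workload.

### 3.4. Projections to Higher Dimensions

To reach Rado's constant we argue by contradiction. If every point is often shallow, a fixed point argument finds a point whose shallow half-spaces balance on average. Carathéodory's theorem would select about $C$ of them that cover the sample. We show that slightly more than $k$ of them cover almost all of it.

Let $k\ge2$ and $s\ge1$ be integers, and put $n=k+3s$ and $\delta=n^{-s/50}$. A random vector $w$ has *type* $(k,s)$ if $w=G^{\mathsf T}a$, where $\|a\|=1$ and the law of the $k\times C$ matrix $G$ is at most $1/\delta$ times the Gaussian law. The vector $a$ may depend on $G$ in any way.

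Mixtures preserve type. A vector of type $(k,s)$ also has type $(k',s')$ for $k'\ge k$ and $s'\ge s$: append independent Gaussian rows to $G$ and zeros to $a$.

The next lemma shows that the vectors on which $w$ is usually small lie near a subspace of dimension about $k$.

**Lemma 2.** *Let $w$ have type $(k,s)$, let $0<\epsilon\le s/n$, and put $\eta=\epsilon/200$.*

*(a) Let $B\subset\mathbb R^C$ be finite, with $\Pr[|w\cdot u|>1]\le2\eta$ for all $u\in B$. Then some subspace of dimension less than $n$ is within distance $R=6n^{1/25}\epsilon^{-3/2}$ of every $u\in B$.*

*(b) Some subspace $W$ of dimension at most $s$ satisfies $E(w\cdot z)^2\le3n^{1/50}\epsilon^{-1}\|z\|^2$ for all $z\perp W$.*

*Proof.* It suffices to treat $\epsilon=s/n$.

(a) We may assume that $B$ spans at least $n$ dimensions. Choose $v_1,\dots,v_n\in B$ spanning a parallelepiped of maximal volume. If some $v_j$ is within $R$ of the span of the others, then by maximality so is every $u\in B$, and we are done. Suppose that all these distances exceed $R$.

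Let $J$ be a set of $n-\lfloor s/50\rfloor$ indices, and let $U_J$ have columns $v_j$, $j\in J$. The diagonal entries of $(U_J^{\mathsf T}U_J)^{-1}$ are the inverse squared distances of each column from the span of the others. So the singular values of $U_J$ satisfy $\sum\sigma_i^{-2}\le n/R^2$, and at most $s$ of them are below $R\sqrt\epsilon$. At least $k+s$ remain. Taking the corresponding left singular vectors gives a nonrandom $C\times(k+s)$ matrix $Q_J$ with orthonormal columns such that

$$\|U_J^{\mathsf T}w\|\ge R\sqrt\epsilon\,\|Q_J^{\mathsf T}w\|\ge R\sqrt\epsilon\,\sigma_{\min}(GQ_J).$$

By (F1) and the bound on the law of $G$,

$$\Pr\bigl[\|U_J^{\mathsf T}w\|\le\sqrt n\bigr]\le\frac1\delta\Bigl(\frac{e}{R\epsilon^{3/2}}\Bigr)^{s+1}=\frac1\delta\Bigl(\frac e6\,n^{-1/25}\Bigr)^{s+1}<\frac\delta2 .$$

There are at most $n^{s/50}=1/\delta$ sets $J$. So with probability less than $1/2$, some $J$ has $\|U_J^{\mathsf T}w\|\le\sqrt n$.

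However, the expected number of $j$ with $|w\cdot v_j|>1$ is at most $2\eta n=s/100$. With probability at least $1/2$ this number is at most $s/50$, and then such a $J$ exists. This is a contradiction.

(b) If $C\le s$, take $W=\mathbb R^C$. Otherwise let the columns of $Q$ be $s$ leading orthonormal eigenvectors of $E\,ww^{\mathsf T}$, and let $W$ be their span. For a unit vector $z\perp W$,

$$s\,E(w\cdot z)^2\le E\|Q^{\mathsf T}w\|^2\le E\|GQ\|^2 .$$

By (F2), $Y=(\|GQ\|-\sqrt k-\sqrt s)_+$ satisfies $\Pr[Y^2>t]\le\min(1,e^{-t/2}/\delta)$. Hence $EY^2\le2+2\ln(1/\delta)$, and

$$E\|GQ\|^2\le3(k+s+EY^2)\le3n\bigl(1+\tfrac1{50}\ln n\bigr)\le3n^{1+1/50}.\qquad∎$$

The second tool thins out a measure. It preserves $p$ integrals exactly and any number of others approximately.

**Lemma 3.** *Let $\nu$ be a finite measure on a finite set $\Omega$, let $g:\Omega\to\mathbb R^p$ and $f:\Omega\to\mathbb R^q$, and let $s\ge1$ be an integer. There is a random measure $\nu'$ with $E\nu'=\nu$ that has at most $p+2s$ atoms, has the same mass and the same integral of $g$ as $\nu$, and satisfies*

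$$E\Bigl\|\int f\,d\nu'-\int f\,d\nu\Bigr\|^2\le\frac{p+s+1}{s^2}\,\nu(\Omega)\int\|f\|^2d\nu .$$

*Proof.* We may assume $\nu(\Omega)=1$. Split the atoms so that their weights $\lambda_j^0$ are at most $1/s$, and write $f_j,g_j$ for the values at atom $j$. Put $\rho=(p+s+1)/s$. For weights $\lambda_j\in[0,1/s]$ define

$$\Psi(\lambda)=\Bigl\|\sum_j(\lambda_j-\lambda_j^0)f_j\Bigr\|^2+\rho\sum_j\lambda_j\bigl(\tfrac1s-\lambda_j\bigr)\|f_j\|^2 .$$

Start at $\lambda^0$. Let $J=\{j:0<\lambda_j<1/s\}$, and suppose $|J|\ge p+s+1$. On $\mathbb R^J$ the quadratic part of $\Psi$ is

$$Q(\theta)=\Bigl\|\sum_j\theta_jf_j\Bigr\|^2-\rho\sum_j\theta_j^2\|f_j\|^2 .$$

Its positive index is the number of eigenvalues above $\rho$ of the Gram matrix of the vectors $f_j/\|f_j\|$ with $j\in J$ and $f_j\ne0$. That matrix has trace at most $|J|$, so the index is less than $|J|/\rho$.

The conditions $\sum\theta_j=0$ and $\sum\theta_jg_j=0$ define a subspace of dimension at least $|J|-p-1\ge|J|/\rho$. It therefore contains some $\theta\ne0$ with $Q(\theta)\le0$. Take the maximal segment of allowed weights through $\lambda$ in direction $\theta$, and move to one of its endpoints at random, with mean displacement zero. The set $J$ shrinks. Since $\Psi$ is concave on the segment, $E\Psi$ does not increase.

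Repeat until $|J|\le p+s$. At most $s$ other weights are nonzero, since each equals $1/s$. The mean squared error is at most $E\Psi\le\Psi(\lambda^0)\le\frac\rho s\int\|f\|^2d\nu$. ∎

We now combine the two tools, treating several projection dimensions, called *levels*, together.

**Proposition 4.** *Let $2\le k_1\le\dots\le k_L$ and $1\le s_1\le\dots\le s_L$ be integers, and put $n_l=k_l+3s_l$ and $\delta_l=n_l^{-s_l/50}$. Let $0<\epsilon\le\min_l s_l/n_l$ and $1>\beta_1\ge\dots\ge\beta_L\ge\beta_{L+1}=0$. Assume that*

$$\sum_{l=1}^L\Bigl[(k_l+6s_l)(\beta_l-\beta_{l+1})+\frac{200\beta_l}\epsilon+\frac{2\cdot10^7\,l^2}{\epsilon^8n_l^{9/10}}\Bigr]<1 .\tag{1}$$

*Then every sample has a point $x\in\operatorname{conv}X$ with $\Pr[D_{k_l}(x)\le\beta_l]\le\delta_l$ for all $l$.*

*Proof.* Suppose that every $x'\in\operatorname{conv}X$ has a level $l=l(x')$ with $\Pr[D_{k_l}(x')\le\beta_l]>\delta_l$.

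**Step 1: balancing the half-spaces.** On this event there is a unit vector $a$ such that $w=G_{k_l}^{\mathsf T}a$ has $w\cdot(x_m-x')<0$ for all but at most $\beta_lM$ machines. The inequalities are strict, so $a$ can be chosen measurably from a countable dense set. They also persist when $x'$ moves within some positive random radius.

Choose a nonrandom radius so small that they persist within it with probability more than $\delta_l$, and condition on that event. We obtain a vector $w_{x'}$ of type $(k_l,s_l)$ and an open ball about $x'$. For every $x$ in this ball, at most $\beta_lM$ machines have $w_{x'}\cdot(x_m-x)\ge0$.

Cover $\operatorname{conv}X$ by finitely many such balls, with centers $x_i'$ and a subordinate partition of unity $\varphi_i$. Put $F(x)=\sum_i\varphi_i(x)\,Ew_{x_i'}$. By Brouwer's theorem, some $x\in\operatorname{conv}X$ is the nearest point of $\operatorname{conv}X$ to $x-F(x)$. Writing $u_m=x_m-x$, we get $F(x)\cdot u_m\ge0$ for all $m$.

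Let $\pi_l$ be the sum of the $\varphi_i(x)$ with $l(x_i')=l$, and call $l$ *active* if $\pi_l>0$. For active $l$, let $w_l$ be the mixture of these $w_{x_i'}$ with weights $\varphi_i(x)/\pi_l$. It has type $(k_l,s_l)$. The vectors $y_l=\pi_lw_l$ satisfy

$$\sum_{l\text{ active}}E[y_l\cdot u_m]\ge0\ \text{ for all }m,\qquad|\{m:y_l\cdot u_m\ge0\}|\le\beta_lM\ \text{ almost surely}.\tag{2}$$

Let $\mu_l$ be the law of $y_l$, and set $\mu_l=0$ for inactive $l$.

**Step 2: normalizing the machines.** Put $\eta=\epsilon/200$. Discard machine $m$ if $\Pr[y_l\cdot u_m\ge0]>\eta$ for some active $l$. By (2), at most $\sum_l\beta_lM/\eta$ machines are discarded.

For a retained machine, each quantile $\inf\{t:\Pr[y_l\cdot u_m\le t]\ge\eta\}$ is negative. Multiply $u_m$ by a positive number so that the smallest of these quantiles is $-1$. This preserves (2). Now $\Pr[|y_l\cdot u_m|>1]\le2\eta$ for every active $l$, and $\Pr[y_l\cdot u_m\le-1]\ge\eta$ for at least one. Define

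$$\phi_m(y)=y\cdot u_m+1\{y\cdot u_m\le-1\}.$$

Then

$$\sum_l\int\phi_m\,d\mu_l\ge\eta,\qquad\text{and}\qquad\phi_m(y)\le0\ \text{ whenever }y\cdot u_m<0 .\tag{3}$$

**Step 3: finding the subspaces.** Fix $l$, and let $I$ be the set of active levels $i\le l$. If $I$ is empty, put $V_l=\{0\}$. Otherwise all $w_i$ with $i\in I$ have type $(k_l,s_l)$. Let $i^*\in I$ maximize $\pi_i$.

Apply Lemma 2(a) to $w_{i^*}$ and the vectors $\pi_{i^*}u_m$ of the retained machines. Apply Lemma 2(b) to the uniform mixture of the $w_i$, $i\in I$. Let $V_l$ be the sum of the two subspaces, so that $\dim V_l\le n_l+s_l-1$.

Let $z_{lm}$ be the component of $u_m$ orthogonal to $V_l$. For $i\in I$ we have $\pi_i\|z_{lm}\|\le6n_l^{1/25}\epsilon^{-3/2}$. Hence

$$\sum_{i\in I}E(y_i\cdot z_{lm})^2\le108\,l\,n_l^{1/10}\epsilon^{-4}.$$

Put $f_{lm}(y)=y\cdot z_{lm}+1\{y\cdot u_m\le-1\}$. Since $(\sqrt{108}+1)^2<130$,

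$$\int f_{lm}^2\,d(\mu_1+\dots+\mu_l)\le130\,l\,n_l^{1/10}\epsilon^{-4}.\tag{4}$$

The difference $\phi_m(y)-f_{lm}(y)$ is a linear function of the orthogonal projection of $y$ onto $V_l$.

**Step 4: selecting few half-spaces.** By (F3), replace each nonzero $\mu_l$ by a finitely supported probability measure with the same integrals of all the functions $\phi_m$ and $f_{im}^2$, whose atoms obey the counting bound in (2). Label each atom by its level.

Put $\nu_0=0$. Obtain $\nu_l$ by applying Lemma 3 to $\nu_{l-1}+\mu_l$, with $s=s_l$, with $g$ the projection onto $V_l$, and with $f=(f_{lm})_m$ indexed by the retained machines. Then $\nu_l$ has at most $k_l+6s_l$ atoms and mass at most $l$, and $E\nu_l=\mu_1+\dots+\mu_l$.

Let $e_{lm}$ be the change that this application causes in the integral of $\phi_m$. It equals the change in the integral of $f_{lm}$. We have $(n_l+2s_l)/s_l^2\le2/(\epsilon^2n_l)$, so Lemma 3 and (4) give

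$$\sum_mE\,e_{lm}^2\le260\,M\,l^2\epsilon^{-6}n_l^{-9/10}.\tag{5}$$

For each $m$ the $e_{lm}$ are martingale differences, and their sum is $\int\phi_m\,d\nu_L-\sum_l\int\phi_m\,d\mu_l$.

**Step 5: counting.** Call $m$ *covered* if $y\cdot u_m\ge0$ for some atom $y$ of $\nu_L$. Let $N_l$ be the number of atoms of $\nu_L$ with label $l$. Lemma 3 creates no new atoms, so $N_1+\dots+N_l\le k_l+6s_l$. By summation by parts, the covered fraction is at most

$$\sum_lN_l\beta_l\le\sum_l(k_l+6s_l)(\beta_l-\beta_{l+1}).$$

If a retained machine is not covered, then (3) gives $\sum_le_{lm}\le-\eta$. By (5) and Chebyshev's inequality, the expected fraction of such machines is at most

$$260\cdot200^2\sum_ll^2\epsilon^{-8}n_l^{-9/10}.$$

Every machine is covered, discarded, or of this last kind. By (1), the three expected fractions sum to less than $1$, which is a contradiction. ∎

### 3.5. A Single Dimension

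With one level, Proposition 4 recovers Rado's constant.

**Theorem 2.** *Let $k,r$ be integers with $2\le k\le r-80r^{9/10}$. Every sample has a point $x\in\operatorname{conv}X$ with*

$$\Pr[D_k(x)\le1/r]\le r^{-(r-k)/1000}.$$

*In particular, $c_k\ge(1-O(k^{-1/10}))/k$.*

*Proof.* Put $\Delta=r-k$. The hypothesis forces $r\ge80^{10}$. Take $L=1$, $\beta_1=1/r$, $s=\lfloor\Delta/14\rfloor\ge\Delta/15$ and $\epsilon=s/n$, where $n=k+3s\in[r/5,r]$. Then $200/\epsilon\le s$, so the left side of (1) is at most

$$\frac{k+7s}r+\frac{2\cdot10^7n^{7.1}}{s^8}\le1-\frac\Delta{2r}+\frac{2\cdot10^7\cdot15^8\,r^{7.1}}{\Delta^8}.$$

This is less than $1$, because $\Delta^9\ge80^9r^{8.1}$ and $80^9>4\cdot10^7\cdot15^8$. Since $n\ge r^{3/4}$, we have $n^{-s/50}\le r^{-\Delta/1000}$. For the last claim, take $r=k+\lceil100k^{9/10}\rceil$ with $k$ large. ∎

### 3.6. All Dimensions at Once

The point in Theorem 2 depends on $k$. Geometrically spaced levels give one point that serves every $k$.

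**Theorem 3.** *For every $\gamma\in(0,1)$ there is $\kappa>0$ with the following property. If $\kappa\ge\alpha_1\ge\alpha_2\ge\dots\ge0$ and $\sum_k\alpha_k\le1-\gamma$, then every sample has a point $x\in\operatorname{conv}X$ with*

$$\Pr[D_k(x)\ge\alpha_k\text{ for all }k\ge1]\ge1-\gamma .$$

*Proof.* Fix an integer $b\ge2$ with $(1+12/b)(1+2/b)(1-\gamma)\le1-\gamma/2$. For an integer $k_1\ge b^2$, to be chosen below, set $k_0=0$ and

$$s_l=\lceil k_l/b\rceil,\qquad k_{l+1}=k_l+s_l,\qquad\epsilon=\frac1{b+3},\qquad\kappa=k_1^{-2}.$$

Choose $L$ with $k_L\ge C$, and put $\beta_l=\alpha_{k_{l-1}+1}$ for $l\le L$.

We have $\epsilon\le s_l/n_l$, $s_l\le2k_l/b$ and $s_{l+1}\le(1+2/b)s_l$. For $l\ge3$, monotonicity of the $\alpha_k$ gives

$$(k_l-k_{l-1})\beta_l\le(1+2/b)\sum_{k_{l-2}<k\le k_{l-1}}\alpha_k .$$

For $l=1,2$ the left side is at most $k_1\kappa$. So the first terms in (1) sum to at most

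$$(1+12/b)\sum_l(k_l-k_{l-1})\beta_l\le1-\gamma/2+14/k_1 .$$

Also $k_l\ge k_1(1+1/b)^{l-1}$, $\beta_1\le k_1^{-2}$, and $\beta_l\le1/k_{l-1}$ for $l\ge2$. Hence the sum of the other terms in (1), and $\sum_l\delta_l$, tend to zero as $k_1\to\infty$, uniformly in $L$ and $(\alpha_k)$. Choose $k_1$, depending only on $\gamma$, so that (1) holds and $\sum_l\delta_l\le\gamma$.

Proposition 4 gives a point $x$ such that, with probability at least $1-\gamma$, $D_{k_l}(x)>\beta_l$ for all $l$. On this event, $D_k(x)\ge D_{k_l}(x)>\alpha_k$ for $k_{l-1}<k\le k_l$. For $k>k_L$ we have $D_k(x)=D_{k_L}(x)$ almost surely. ∎

## 4. Evaluation on Worst-Case Samples

We evaluate the three guarantees on three families of samples.

### 4.1. The Tetrahedron

**Theorem 4.** *For the four vertices of a regular tetrahedron in $\mathbb R^3$, every $x$ has $E\,D_2(x)\le0.272$. Hence $0.062\le c_2\le0.272$.*

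*Proof.* Almost surely no three projected vertices are collinear. A point of depth above $1/4$ lies in all four of their triangles. It is therefore either the crossing of two diagonals or a vertex inside the triangle of the others, and its depth is $1/2$.

Opposite edges lie on skew lines. A fixed $x$ is off at least one of them, so it almost surely does not project to their crossing. Likewise, $x$ almost surely does not project onto the image of a vertex $v$ unless $x=v$.

Finally, $v$ projects inside the triangle of the others exactly when the line $v+\ker G_2$ meets the opposite face. The solid angle at $v$ is $\arccos(23/27)$, so this has probability $\arccos(23/27)/(2\pi)<0.088$. Thus $E\,D_2(x)\le1.088/4$. ∎

With $\alpha_1=\alpha_2=0.3$ and all other $\alpha_k=0$, this sample also shows that Theorem 3 needs a smallness condition on $\alpha_1$.

### 4.2. The Regular Simplex

**Theorem 5.** *Let $2\le k\le r$. For the $r+1$ vertices of a regular simplex in $\mathbb R^r$, every $x$ satisfies*

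$$\Pr[D_k(x)\le1/(r+1)]\ge r^{-5(r-k)}.$$

*In particular $c_k\le1/(k+1)$, and with Theorem 2, $kc_k\to1$.*

*Proof.* Let the vertices $v_j$ be unit vectors with pairwise inner products $-1/r$. The inradius is $1/r$, so some $i$ has $v_i\cdot x\ge\|x\|/r$. For $j\ne i$,

$$v_i\cdot(v_j-x)\le-(1+\|x\|)/r,\qquad\|v_j-x\|\le1+\|x\| .$$

Hence every $w$ with $\|w-v_i\|<1/r$ has $w\cdot(v_j-x)<0$ for all $j\ne i$. It suffices that the row space of $G_k$ contains such a $w$. For $k=r$ this holds almost surely.

For $k<r$, the squared distance from $v_i$ to the row space is distributed as $\|g'\|^2/(\|g'\|^2+\|g''\|^2)$, where $g'\in\mathbb R^{r-k}$ and $g''\in\mathbb R^k$ are independent Gaussian vectors. It is below $r^{-2}$ if $|g''_1|\ge1$ and all $|g'_j|<r^{-3/2}$. This has probability at least $0.3\,(0.48\,r^{-3/2})^{r-k}\ge r^{-5(r-k)}$. ∎

### 4.3. Widely Separated Scales

**Theorem 6.** *Let $\alpha_1\ge\alpha_2\ge\dots\ge0$ satisfy $\sum_k\alpha_k>1$, and let $\gamma>0$. There is a sample for which every $x$ has a $k$ with $\Pr[D_k(x)\ge\alpha_k]\le\gamma$.*

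*Proof.* Let $C$ be the least index with $\sum_{k\le C}\alpha_k>1$. Choose positive rationals $p_k<\alpha_k$, for $k\le C$, with sum $1$. Place a fraction $p_k$ of the machines at $\Lambda^{-k}e_k$, where $e_k$ is the $k$th basis vector of $\mathbb R^C$ and $\Lambda>1$ is large.

If $x\notin\operatorname{conv}X$, then $D_C(x)=0<\alpha_C$ almost surely. Otherwise $x=\sum_j\lambda_j\Lambda^{-j}e_j$ is a convex combination, and some $\lambda_k\ge1/C$.

Almost surely the row space of $G_k$ contains a unique $w$ with $w_1=\dots=w_{k-1}=0$ and $w_k=1$. Put $Y_k=\max_{j>k}|w_j|$, with $Y_C=0$. The law of $Y_k$ does not depend on $\Lambda$. We have

$$\Lambda^k\,w\cdot x\ge\frac1C-\frac{Y_k}\Lambda,\qquad\Lambda^k\,w\cdot(\Lambda^{-j}e_j)\le\frac{Y_k}\Lambda\quad(j\ne k).$$

So $D_k(x)\le p_k<\alpha_k$ whenever $Y_k<\Lambda/(2C)$. Choose $\Lambda$ so that this has probability at least $1-\gamma$ for each $k\le C$. ∎

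For example, one point can achieve $\alpha_k=c/(k\ln^2(k+1))$ for all $k$, with probability at least $1/2$, if $c$ is a small absolute constant. No $c>0$ gives this guarantee for $\alpha_k=c/(k\ln(k+1))$. In particular, the dependence of the point on $k$ in Theorem 2 cannot be removed.

## 5. Conclusions

The randomly projected depth used by the Tukey test always has a center, however many counters are reported. In the plane, choosing the center before the projection costs a constant factor. As the projection dimension grows, that factor tends to one. A single center can serve all dimensions when the requested depths are nonincreasing, sufficiently small, and sum to less than one.

Several questions remain. We have not determined $c_2$. The constants in Theorems 2 and 3 are very large, so these results are asymptotic, and we do not expect the exponent $9/10$ to be optimal. Their proofs use a fixed point and give no efficient algorithm.
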